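# Following a nonconvex central path: a bound linear in the inverse convexity margin, and its conditional optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a nonconvex quadratic function subject to a strictly feasible $m\times m$ linear matrix inequality with bounded solution set. At the points of the central path, the Hessian of the barrier subproblem is assumed to dominate a known multiple $\epsilon\in(0,1]$ of the Hessian of the barrier. Starting at the analytic center, or at a given point close to the path, the path can then be followed in $O(\sqrt m/\epsilon)$ steps times a logarithmic factor. Each step takes polynomial time and solves only convex programs. Under the strong exponential time hypothesis, no algorithm that reaches the limiting objective value of the path to prescribed accuracy has a smaller exponent of $1/\epsilon$. This holds even for box constraints and when the limit is a nondegenerate global minimizer. For polynomial space algorithms that compute points of the path, the ordinary exponential time hypothesis suffices.

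**Key words.** quadratic semidefinite program, nonconvex optimization, central path, self-concordance, interior point method, exponential time hypothesis.

## 1 Introduction

The sequential semidefinite programming methods of [5, 7] solve a quadratic semidefinite program in every iteration. These subproblems are nonconvex in general, and by [3] they cannot simply be convexified without giving up fast convergence. Garcés, Gomez Bofill and Jarre [8] found a reason why interior point methods may still succeed. Let $q$ be the objective and $\Phi$ the log-det barrier. Near a solution with a unique, strictly complementary multiplier that satisfies the second order sufficient condition, the points of the central path obey
$$\nabla^2(tq+\Phi)\succeq\epsilon\,\nabla^2\Phi \tag{1}$$
for some $\epsilon>0$. This is inequality (40) of [8] with $t=1/\mu$. We call $\epsilon$ the *convexity margin*.

In [8], inequality (1) is used to derive a local form of self-concordance. That paper gives no iteration bound, and it closes by observing that its constants, unlike those of the convex theory [14], depend on $\epsilon$. Inserted in the usual short step estimate they would give a factor $\sqrt m\,\epsilon^{-2}$. This leaves open what (1) is worth algorithmically, and how much of the dependence on $\epsilon$ belongs to the problem rather than to the method.

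We prove two results that answer these questions.

- If the feasible set is bounded and (1) holds along the path with a known $\epsilon$, then the path can be followed from its starting point in $O(\sqrt m/\epsilon)$ steps times a logarithm (Theorem 1). The running time is $\epsilon^{-1}$ times a polynomial in the input length. Nothing is assumed away from the path, and the path need not be near a solution.
- The exponent one is optimal under standard hypotheses. The central path of a box constrained quadratic program can carry out $2^k$ steps of a reversible computation with a margin of $2^{-k}$, up to a polynomial factor (Theorem 2). Hence any algorithm that matches the objective value of the path with a smaller exponent, whether it follows the path or not, refutes the strong exponential time hypothesis. Computing points of the path with a smaller exponent in polynomial space refutes the ordinary exponential time hypothesis (Theorem 3).

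Without an assumption such as (1), approximate stationary points can be found in time polynomial in the inverse accuracy; see [18] for quadratic programs and [10] for nonconvex variants of self-concordance. For accuracy given in binary, finding a stationary point of a box constrained quadratic program is CLS-complete [6]. Bounds similar in shape to ours are classical for $P_*(\kappa)$ complementarity problems [13], but there the hypothesis is a property of the data that is available at all points. Goldberg, Papadimitriou and Savani [9] showed that fixed point homotopies can encode exponentially long computations. Their paths may reverse direction, and their reduction does not give a sharp relation between running time and a condition number.

## 2 Notation and Preliminaries

We write $\mathbb S^m$ for the symmetric $m\times m$ matrices and $A\bullet B=\operatorname{trace}(AB)$. Given a linear map $\mathcal A:\mathbb R^n\to\mathbb S^m$, $C\in\mathbb S^m$, $H\in\mathbb S^n$ and $b\in\mathbb R^n$, let
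$$q(x)=b^Tx+\tfrac12x^THx,\qquad S(x)=-\mathcal A(x)-C,$$
$$\Phi(x)=-\log\det S(x),\qquad \Psi_t=tq+\Phi .$$
The map $\mathcal A$ is assumed injective, which follows from **A1** below. At a strictly feasible point, i.e. when $S=S(x)\succ0$, the local norm is
$$\|h\|_x^2=h^T\nabla^2\Phi(x)h=\|S^{-1/2}\mathcal A(h)S^{-1/2}\|_F^2 .$$
If $\|h\|_x\le1$ then $S(x+h)\succeq0$. The matrix $D^3\Phi(x)[h]$ is the derivative of $\nabla^2\Phi$ in direction $h$.

**Lemma 1** *Let $B=\nabla^2\Phi(x)$ and $\|h\|_x=\rho\le1/10$. Then*
$$\pm D^3\Phi(x)[h]\preceq2\rho B,\qquad \pm(\nabla^2\Phi(x+h)-B)\preceq3\rho B,$$
$$\pm(\nabla^2\Phi(x+h)-B-D^3\Phi(x)[h])\preceq4\rho^2B .$$

Proof: Let $p_i\in[-\rho,\rho]$ be the eigenvalues of $S^{-1/2}\mathcal A(h)S^{-1/2}$. For $d\in\mathbb R^n$, let $D_{ij}$ be the entries of $S^{-1/2}\mathcal A(d)S^{-1/2}$ in a corresponding orthonormal eigenbasis. The quadratic forms of $B$, $D^3\Phi(x)[h]$ and $\nabla^2\Phi(x+h)$ at $d$ are
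$$\sum D_{ij}^2,\qquad\sum D_{ij}^2(p_i+p_j),\qquad\sum\frac{D_{ij}^2}{(1-p_i)(1-p_j)} .$$
Expand the last fraction in a power series and use $(1-\rho)^{-2}-1-2\rho\le4\rho^2$. ■

The next lemma passes from an approximate central path to an exact one.

**Lemma 2** *Let $0<\kappa\le1/8$, and let $z=z(t)$, $t\ge0$, be a continuous curve of strictly feasible points with*
$$\nabla^2\Psi_t(z)\succeq\kappa\nabla^2\Phi(z),\qquad|\nabla\Psi_t(z)^Th|\le\tfrac{\kappa^2}{20}\|h\|_z\quad\forall h .$$
*Then there is a continuous curve $x(t)$ with $\|x(t)-z\|_z\le\kappa/10$ and $\nabla\Psi_t(x(t))=0$, along which (1) holds with $\epsilon=\kappa/3$.*

Proof: By Lemma 1, on the ball $\|x-z\|_z\le\kappa/6$ we have
$$\nabla^2\Psi_t(x)\succeq\tfrac\kappa2\nabla^2\Phi(z)\succeq\tfrac\kappa3\nabla^2\Phi(x).$$
The minimizer $x(t)$ of $\Psi_t$ over this ball satisfies $\frac\kappa2\|x(t)-z\|_z^2\le-\nabla\Psi_t(z)^T(x(t)-z)$. So it lies within distance $\kappa/10$ of $z$, and it is the only stationary point in the ball. Uniqueness implies continuity. ■

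## 3 Quadratic semidefinite programs

The problem under consideration is
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)\quad\text{subject to}\quad\mathcal A(x)+C\preceq0. \tag{2}$$
Linear inequalities, and box constraints in particular, correspond to diagonal $\mathcal A(x)$ and $C$.

### 3.1 Assumptions

**A1** The feasible set of (2) is bounded and contains a strictly feasible point $z_0$.

We fix $M>0$ with $|\nabla q(x)^T(x'-x'')|\le M$ for all feasible $x,x',x''$. Then $q$ varies by at most $M$ on the feasible set.

**A2** On an interval $I=[t_0,T]$ or $I=[t_0,\infty)$, $t_0\ge0$, there is a continuous curve $x(t)$ of strictly feasible points such that, for a known $\epsilon\in(0,1]$,
$$\nabla\Psi_t(x(t))=0,\qquad\nabla^2\Psi_t(x(t))\succeq\epsilon\nabla^2\Phi(x(t))\qquad\forall t\in I .$$

By the implicit function theorem the curve is smooth and is determined by $x(t_0)$. For $t_0=0$ it starts at the analytic center, the minimizer of $\Phi$. The functions $\Psi_t$ may have many other local minimizers.

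**Remark 1** *Convex problems satisfying **A1** satisfy **A2** with $\epsilon=1$. For a concave example, minimize $-x_1-\frac{1-\epsilon}2x_2^2$ over the unit disc, written as a $2\times2$ inequality with determinant $1-\|x\|^2$. The path is $(\xi,0)$ with $t=2\xi/(1-\xi^2)$, and its margin at this point is $1-(1-\epsilon)\xi\ge\epsilon$.*

**Lemma 3** *Under **A1** and **A2** the following hold for $t\in I$.*

*(a) $q(x(t))$ is nonincreasing, and $\frac d{dt}\Phi(x(t))=-t\frac d{dt}q(x(t))$.*

*(b) $(t+1/M)H\succeq-2\nabla^2\Phi(x(t))$.*

*(c) For strictly feasible $z$, we have $S(x(t))\succeq S(z)/(m+tM)$ and $\Phi(x(t))-\Phi(z)\le m\log(1+tM)$.*

*(d) If $I$ is unbounded, $t>0$ and $q_\infty:=\lim_{s\to\infty}q(x(s))$, then $q(x(t))-q_\infty\le\frac mt(1+\log(1+tM))$.*

Proof: (a) Use $\dot x=-(\nabla^2\Psi_t)^{-1}\nabla q$ and $\nabla\Phi=-t\nabla q$.

(b) By **A2**, $tH\succeq-\nabla^2\Phi$. If $\|h\|_x=1$, then $x\pm h$ are feasible, and
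$$4h^THh=(\nabla q(x+h)-\nabla q(x-h))^T(2h)\ge-2M .$$
Hence also $H/M\succeq-\nabla^2\Phi$.

(c) Multiplying $\nabla\Psi_t(x(t))=0$ by $z-x(t)$ gives $S(x(t))^{-1}\bullet S(z)\le m+tM$. This implies the first claim, and the arithmetic-geometric mean inequality gives the second.

(d) By (a), (c) and integration by parts,
$$q(x(t))-q_\infty=\int_t^\infty\frac{\Phi(x(s))-\Phi(x(t))}{s^2}\,ds\le m\int_t^\infty\frac{\log(1+tM)+\log(s/t)}{s^2}\,ds. \qquad ■$$

### 3.2 Computational tasks

Given an accuracy $\delta>0$, we consider two tasks.

**(P)** Find a point within Euclidean distance $\delta$ of $x(T)$, for a given $T\in I$.

**(O)** If $I$ is unbounded, find a feasible $x$ with $q(x)\le q_\infty+\delta$.

The input is rational. It consists of the data of (2), the numbers $\epsilon,\delta,t_0$ (and $T$), a bound on the norm of feasible points, and the point $z_0$. If $t_0>0$ we require $\|x(t_0)-z_0\|_{z_0}\le\epsilon/100$. If $t_0=0$, any strictly feasible $z_0$ is allowed. By $L$ we denote the total bit length of the input. A valid $M\le2^{\operatorname{poly}(L)}$ is easily computed from it.

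## 4 Complexity result

Lemma 1 guarantees convexity of $\Psi_t$ only on a ball of radius of order $\epsilon$ around $x(t)$. On the much larger ball of radius of order $\sqrt\epsilon$, however, the Hessian is an affine function up to an error smaller than the margin. A single linear matrix inequality therefore cuts out a convex part of this ball on which $\Psi_t$ is convex, and by **A2** the cut removes no point of the path.

Suppose that $t<T$ and a point $z$ with $\|x(t)-z\|_z\le\epsilon/100$ are given. Let $W_0=\epsilon^2/4000$. One **step** is as follows.

1. Put $t^+=\min\{T,\ t+\frac\epsilon8(t+1/M)\}$, $B=\nabla^2\Phi(z)$ and
$$\mathcal R=\Big\{z+h\ \Big|\ \|h\|_z^2\le\frac\epsilon{100},\quad t^+H+B+D^3\Phi(z)[h]\succeq\frac\epsilon3B\Big\}. \tag{3}$$
2. For $s\in[t,t^+]$, let $y(s)$ minimize $\Psi_s$ over $\mathcal R$, and let $W(s)=(s-t)\big(q(y(t))-q(y(s))\big)$. Choose $t'\in(t,t^+]$ with
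$$W(t')\le2W_0,\qquad\text{and either}\quad t'=t^+\quad\text{or}\quad W(t')\ge W_0. \tag{4}$$
3. Replace $t$ by $t'$, and $z$ by any $z'$ with $\|y(t')-z'\|_{z'}\le\epsilon/100$.

**Theorem 1** *Let **A1** and **A2** hold, let $T\in I$, and put $\Lambda=1+\log(1+TM)$. Then every step is well defined, its minimization problems are strongly convex, and $y(t')=x(t')$. Starting at $t_0$, the value $T$ is reached after at most*
$$110\,\sqrt m\,\Lambda/\epsilon \tag{5}$$
*steps. Tasks (P) and (O) can be solved on a Turing machine in time $\epsilon^{-1}\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$.*

The set (3) adapts an idea of Ahmadi and Zhang [1], who find local minimizers of cubic polynomials by optimizing over the spectrahedron on which the Hessian is semidefinite; see also [17, 19]. The Cauchy–Schwarz argument below is modeled on length estimates for convex central paths [15].

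Proof: *Convexity.* By Lemma 1, on $\mathcal R$ we have $\nabla^2\Psi_{t^+}\succeq(\frac13-\frac1{25})\epsilon B$ and $\nabla^2\Psi_0\succeq0.7B$. Since $\Psi_s$ is affine in $s$,
$$\nabla^2\Psi_s\succeq\tfrac\epsilon4B\quad\text{on }\mathcal R,\qquad0\le s\le t^+. \tag{6}$$

Let $s\in[t,t^+]$, and suppose that $x(s)=z+h$ lies in the ball $\|h\|_z\le\sqrt\epsilon/10$. As $t^+-s\le\frac\epsilon8(s+1/M)$, assumption **A2** and Lemma 3 (b) give
$$t^+H+\nabla^2\Phi(x(s))\succeq\tfrac34\epsilon\nabla^2\Phi(x(s)).$$
By Lemma 1,
$$t^+H+B+D^3\Phi(z)[h]\succeq(\tfrac34\cdot0.7-\tfrac1{25})\epsilon B\succeq0.48\,\epsilon B. \tag{7}$$
Thus $x(s)\in\mathcal R$. Being stationary, it equals $y(s)$ by (6). In particular $y(t)=x(t)$. Moreover, (7) for $s=t$ and the first inequality of Lemma 1 show that $\mathcal R$ contains all $z+h$ with $\|h\|_z\le\epsilon/20$.

*The step stays on the path.* Let $t\le s\le s'\le t^+$. Adding the quadratic growth inequalities for $\Psi_s$ at $y(s)$ and for $\Psi_{s'}$ at $y(s')$ yields
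$$\tfrac\epsilon4\|y(s')-y(s)\|_z^2\le(s'-s)\big(q(y(s))-q(y(s'))\big). \tag{8}$$
Since $|q(y)-q(y')|\le M\|y-y'\|_z$ for feasible $y,y'$, the curve $y$ is Lipschitz with constant $4M/\epsilon$. Also $q(y(s))$ is nonincreasing. So $W$ is continuous and nondecreasing with $W(t)=0$, and (4) can be satisfied.

For $s\in[t,t']$, inequality (8) gives $\|y(s)-x(t)\|_z^2\le8W_0/\epsilon=\epsilon/500$. Hence $\|y(s)-z\|_z<\sqrt\epsilon/10$. If the path reached the boundary of the ball at some $s\in[t,t']$, then $x(s)=y(s)$ would contradict this strict inequality. Therefore $x(t')$ is in the ball, and $x(t')=y(t')$.

*Number of steps.* Let $t_0<t_1<\dots$ be the values generated, $\tau_i=t_i+1/M$, and
$$a_i=\frac{t_{i+1}-t_i}{\tau_i},\qquad b_i=\tau_i\big(q(x(t_i))-q(x(t_{i+1}))\big).$$
Since $a_i\le1/8$, we have $\sum a_i\le2\sum\log(\tau_{i+1}/\tau_i)\le2\Lambda$. By Lemma 3 (a) and (c),
$$\sum b_i\le-\int_{t_0}^T\Big(t+\frac1M\Big)\,dq(x(t))\le m\log(1+TM)+1\le m\Lambda .$$
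Every step that does not end at $T$ has $a_i=\epsilon/8$ or $a_ib_i\ge W_0$. There are at most $16\Lambda/\epsilon$ steps of the first kind. By the Cauchy–Schwarz inequality, the number of steps of the second kind is at most
$$W_0^{-1/2}\sum\sqrt{a_ib_i}\le\Lambda\sqrt{2m/W_0}\le90\sqrt m\,\Lambda/\epsilon .$$
This proves (5).

*Bit complexity.* The eigenvalues of $B$ lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. The lower bound holds because the unit ball of $\|\cdot\|_z$ around $z$ is feasible. The upper bound follows from $2S(z)\succeq S(x(t))\succeq S(z_0)/(m+TM)$.

Thus $\mathcal R$ contains a known Euclidean ball of radius $2^{-\operatorname{poly}(L)}$, and membership in $\mathcal R$ can be tested exactly. On $\mathcal R$ the function $\Psi_s$ is $2^{\operatorname{poly}(L)}$-Lipschitz and $2^{-\operatorname{poly}(L)}$-strongly convex. The ellipsoid method [11, Chapter 4], applied to its truncated epigraph, computes $y(s)$ to any polynomial number of digits in polynomial time. If $t_0=0$, the first point $z$ is obtained in the same way by minimizing $\Phi$ over $\{x\mid S(x)\succeq S(z_0)/(2m)\}$.

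To find $t'$, evaluate $W$ with error at most $W_0/8$. Accept $t^+$ if its computed value is at most $\frac74W_0$. Otherwise bisect until a computed value lies in $[\frac54W_0,\frac74W_0]$. The current interval always brackets the level $\frac32W_0$, and $W$ is $2^{\operatorname{poly}(L)}$-Lipschitz, so polynomially many bisections suffice.

All parameter values can be kept on a fixed grid of mesh $2^{-\operatorname{poly}(L)}$ containing $t_0$ and $T$. Rounding $t^+$ down changes only the constant in (5). Each $z'$ is a rounded approximation of the exact point $x(t')$, so neither errors nor bit lengths accumulate. This solves (P). By Lemma 3 (d), task (O) is solved by a sufficiently accurate approximation of $x(T)$ with $T=2^{\operatorname{poly}(L)}$. ■

For $\epsilon=1$, bound (5) has the classical order $\sqrt m$ times a logarithm. For the subproblems of [8], Theorem 2 of that paper supplies **A2** on some interval $[t_0,\infty)$. Theorem 1 then applies if the feasible set is bounded and a starting point is given.

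## 5 Optimality of the exponent

We encode bits by $\pm1$. A *Toffoli gate* $\tau$ is given by three distinct positions $a_\tau,b_\tau,j_\tau$. It *fires* on a word $\sigma\in\{\pm1\}^r$ if $\sigma_{a_\tau}=\sigma_{b_\tau}=-1$, and in that case it changes the sign of $\sigma_{j_\tau}$. A *Toffoli circuit* $\Gamma$ is a sequence of gates $\tau=1,\dots,g$.

Fix such a circuit, a word $\sigma^0$, an integer $k\ge1$, and a possibly empty system $E\sigma=f$ of linear equations with integer coefficients. Put
$$\sigma^*=\Gamma^{2^k}(\sigma^0).$$
Let $\nu\ge2$ be an integer bounding $r,g,k$, the number of equations, and the absolute values of their coefficients.

In this section $X\lesssim Y$ means $\|X\|\le\nu^{O(1)}Y$. All constants in $O(\cdot)$ are absolute. A quantity is called *known* if it is rational and can be computed in time polynomial in $\nu$. The word $\sigma^*$ is not assumed to be known.

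**Theorem 2** *There are a known box, a known quadratic function $q$ that is nonnegative on it, a known linear map $v\mapsto\sigma(v)\in\mathbb R^r$, and known numbers $\epsilon\ge2^{-k}\nu^{-O(1)}$ and $\delta>0$ with the following properties.*

*(a) If $v$ is in the box and $q(v)\le\delta$, then $\operatorname{sign}\sigma(v)$ belongs to $\{\pm1\}^r$ and solves $E\sigma=f$.*

*(b) If $E\sigma^*=f$, then **A2** holds on $[0,\infty)$, and the central path $v(t)$ satisfies $\sigma_j^*\,\sigma_j(v(t))\ge1/4$ for all $j$ and all $t\ge3$.*

*(c) If $E\sigma^*=f$, then $v(t)$ converges to a global minimizer with value $0$. This minimizer is nondegenerate: it satisfies linear independence, strict complementarity and the second order sufficient condition.*

Section 5.1 expresses the computation by a path of solutions of quadratic equations whose inverse Jacobian has norm $\lesssim2^{k/2}$. Section 5.2 turns this path into a central path, and the inverse margin is essentially the square of that norm.

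### 5.1 A well conditioned homotopy

Let $K=K_0g$, where $K_0$ is a large absolute integer. For $c$ on the complex unit circle, consider the equations
$$\gamma_\tau\big(1-\mathrm iK\tau(c-1)\big)=c-1,\qquad4\lambda_\tau=(1-\zeta_{a_\tau})(1-\zeta_{b_\tau}),\qquad\zeta_j^2=1+\sum_{\tau:\,j_\tau=j}\gamma_\tau\lambda_\tau \tag{9}$$
in complex unknowns $\gamma_\tau,\lambda_\tau,\zeta_j$. Eliminating $\gamma$ and $\lambda$ leaves $r$ equations for $\zeta\in\mathbb C^r$. One turn of $c$ applies the circuit once.

**Lemma 4** *For each word $\sigma$, these $r$ equations have a continuous solution $\zeta(\varphi)$ along $c=e^{\mathrm i\varphi}$, $0\le\varphi\le2\pi$, with $\zeta(0)=\sigma$ and $\zeta(2\pi)=\Gamma(\sigma)$. Along it $|\gamma_\tau|\le2$ and $\|\zeta\|_\infty\le3/2$, and the inverse Jacobian with respect to $\zeta$ has $\infty$-norm at most $2$.*

Proof: For $0<\varphi<2\pi$ we have
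$$1/\gamma_\tau=-\tfrac12+\mathrm i(\vartheta-K\tau),\qquad\vartheta=-\tfrac12\cot(\varphi/2),$$
and $\vartheta$ increases from $-\infty$ to $\infty$. Thus $|\gamma_\tau|\le2$, and $1+\gamma_\tau$ travels once around the unit circle. Its continuous square root $\psi_\tau$ with $\psi_\tau(0)=1$ ends at $-1$.

Let $\zeta^0_j=\sigma_j\prod\psi_\tau$, where the product is over the gates with $j_\tau=j$ that fire when $\Gamma$ is run on $\sigma$. Then $\zeta^0$ is continuous, has entries of modulus one, and joins $\sigma$ to $\Gamma(\sigma)$.

Fix $\varphi$, and let $\tau$ minimize $|\vartheta-K\tau|$. For $\tau'\ne\tau$ we have $|\gamma_{\tau'}|\le2/K$. Moreover $\psi_{\tau'}$ is within $O(1/K)$ of $-1$ if $\tau'<\tau$, and of $1$ if $\tau'>\tau$. Therefore, up to errors $O(g/K)$:

- outside position $j_\tau$, the vector $\zeta^0$ equals the word that enters gate $\tau$;
- if this gate fires, then $\lambda_\tau(\zeta^0)=1$ and $(\zeta^0_{j_\tau})^2=1+\gamma_\tau$;
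- if it does not fire, then $\lambda_\tau(\zeta^0)=0$ and $(\zeta^0_{j_\tau})^2=1$.

So $\zeta^0$ has residual $O(1/K_0)$ in the $\infty$-norm.

The Jacobian at $\zeta^0$ is $D-U+O(1/K_0)$, where $D=2\operatorname{Diag}(\zeta^0)$, $\|U\|_\infty\le2$, and $U$ has nonzero entries only in positions $(j_\tau,a_\tau)$ and $(j_\tau,b_\tau)$. As $(D^{-1}U)^2=0$, we get $\|(D-U)^{-1}\|_\infty\le1$. The second derivatives of the equations are $O(1)$.

For large $K_0$, the simplified Newton iteration is therefore a contraction on a ball of small fixed radius around $\zeta^0$. It gives a solution within $O(1/K_0)$ of $\zeta^0$, which has the stated bounds. This solution is unique in the ball and hence continuous. At $\varphi=0$ and $\varphi=2\pi$ all $\gamma_\tau$ vanish, and the solution is $\zeta^0$ itself. ■

**Lemma 5** *There are a known quadratic map $P:\mathbb R^d\to\mathbb R^d$ and a known vector $p$, with $d$ and all coefficients $\lesssim1$, such that $P(u)+sp=0$ has a smooth solution $u(s)$, $0\le s\le1$, with these properties.*

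*(a) $\|u(s)\|_\infty\le1/4$ and $DP(u(s))^{-1}\lesssim2^{k/2}$. In particular $u'(s)\lesssim2^{k/2}$.*

*(b) For $j\le r$ we have $u_j(0)=0$, $u_j(1)=\sigma_j^*/8$, and $\sigma_j^*u_j(s)\ge1/16$ when $s\ge3/4$.*

*(c) For $j>r$, the numbers $u_j(0)$ and $u_j(1)$ are known.*

*(d) No monomial $u_iu_j$ with $i<j\le r$ occurs in $P$.*

Proof: We use real unknowns $\alpha,\theta$ and complex unknowns $c_l,\gamma_\tau,\lambda_\tau,\zeta_j,w_j$. Each equation, together with the unknown it determines, is assigned a level.

| Equations | Level |
|---|---|
| $\alpha=2s-1,\quad\theta=1-\alpha^2,\quad c_0(1-\mathrm i\theta)=1+\mathrm i\theta$ | $0$ |
| $c_l=c_{l-1}^2\quad(1\le l\le k+2)$ | $l$ |
| (9) with $c=c_{k+2}$ | $k+2$ |
| $w_j^2=\alpha+\mathrm i\,2^{-k}\theta\operatorname{Re}\zeta_j\quad(1\le j\le r)$ | $0$ |

As $s$ goes from $0$ to $1/2$, the number $\theta$ goes from $0$ to $1$, the point $c_0$ makes a quarter turn, and $c$ makes $2^k$ full turns. By Lemma 4, $\zeta$ moves from $\sigma^0$ to $\sigma^*$. For $s\ge1/2$ these unknowns retrace their paths.

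*Sensitivity.* Linearize the equations for fixed $s$, with right hand sides $O(2^l)$ at level $l$. Then $\Delta\alpha,\Delta\theta,\Delta c_0=O(1)$ and $|\Delta c_l|\le2|\Delta c_{l-1}|+O(2^l)$. Hence $\Delta c_l\lesssim2^l$. Because $|\gamma_\tau|\le2$,
$$|1-\mathrm iK\tau(c-1)|\ge\max\{\tfrac12|c-1|,\ 1-K\tau|c-1|\}\ge\frac1{2K\tau+1}.$$
This gives $\Delta\gamma\lesssim2^k$, and Lemma 4 gives $\Delta\zeta,\Delta\lambda\lesssim2^k$. The same calculation shows $d\zeta/d\theta\lesssim2^k$.

*The unknowns $w_j$.* Since $1-\theta\le|\alpha|$, there is a threshold $2^{-k}\nu^{-O(1)}$ such that $\theta\ge1/2$ and $|\operatorname{Re}\zeta_j|\ge1/2$ whenever $|\alpha|$ is below it. Thus the right hand side of the equation for $w_j$ always has modulus at least $2^{-k}\nu^{-O(1)}$. It moves from $-1$ to $1$ and crosses the imaginary axis only at $\mathrm i2^{-k}\sigma_j^*$.

Its continuous square root with $w_j(0)=\mathrm i$ therefore ends at $w_j(1)=\sigma_j^*$, and $\sigma_j^*\operatorname{Re}w_j\ge\sqrt\alpha$ for $s>1/2$. In the linearized system $2w_j\Delta w_j\lesssim1$, so that $\Delta w_j\lesssim2^{k/2}$.

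*Scaling.* Let $\rho_l=2^{-\lceil l/2\rceil-3}$. The vector $u$ consists of the real and imaginary parts of the unknowns, those of level $l$ multiplied by $\rho_l$. Its first components are $u_j=\operatorname{Re}w_j/8$, $j\le r$. Multiply the equations of level $l$ by $\rho_l^2$ and separate real and imaginary parts. This defines $P$ and $p$.

An equation of level $l$ involves only unknowns of level at most $l$, so scaling does not enlarge its coefficients. The one exception is the term $2^{-k}\theta\operatorname{Re}\zeta_j$, whose coefficient becomes $2^{-k}\rho_0/\rho_{k+2}\le2$.

If $\|DP(u)\Delta u\|\le1$, the unscaled right hand sides are $O(2^l)$. By the estimates above, each component of $\Delta u$ is $\lesssim\rho_l2^l$ or $\lesssim2^{k/2}$. All unscaled unknowns have modulus at most $2$. This proves (a), and (b) was shown above.

At $s=0$ and $s=1$ we have $\alpha=2s-1$, $\theta=0$, $c_l=1$, $\gamma=0$, $\zeta=\sigma^0$ and $\operatorname{Im}w_j=1-s$, which gives (c). Part (d) is read off the equations. ■

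### 5.2 Realization as a central path

The barrier term $txy-\log x-\log y$ is constant and minimal on the hyperbola $xy=1/t$. Pairs of variables with such a term can therefore represent reciprocals. Squares are obtained from reciprocals by the following variant of Hua's identity:
$$\frac1{1+e}+\frac1{1-e}=\frac2{1-e^2}.$$

Proof of Theorem 2:

*A reference curve.* Let $\mathcal J$ consist of the index pairs $(j,j)$, $j\le d$, and the pairs $(i,j)$, $i<j$, for which $u_iu_j$ occurs in $P$. For $l=(i,j)\in\mathcal J$ put $e_l=(u_i+u_j)/2$. Since $u_iu_j=2e_{ij}^2-(e_{ii}^2+e_{jj}^2)/2$, we can write
$$P(u)=p_0+\sum_{l\in\mathcal J}(p_le_l+p_l'e_l^2)$$
with known vectors $p_0,p_l,p_l'\lesssim1$.

The variable $v$ consists of pairs $(x,y)$. There is one pair $(x_0,y_0)$, there are three pairs $(x_l^+,y_l^+)$, $(x_l^-,y_l^-)$, $(x_l^\circ,y_l^\circ)$ for each $l\in\mathcal J$, and there is one pair $(x_j^*,y_j^*)$ for each $j\le r$.

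For $h>1$ put $s=1/h$, $u=u(s)$ and $a=\sqrt{h(h-1)}=h\sqrt{1-s}$. Let $z=z(h)$ be the point at which every pair has product $a^2$ and
$$x_0=h,\qquad x_l^\pm=h(1\pm e_l),\qquad x_l^\circ=h(1-e_l^2),\qquad x_j^*,\,y_j^*=\frac h2\Big(\sqrt{u_j^2+4(1-s)}\pm u_j\Big).$$
For all $h$ this point solves the following linear system, which we write as $Av=b_0$:
$$x_0-y_0=1,\qquad x_l^++x_l^-=2x_0,\qquad x_{ii}^++x_{jj}^+=2x_{ij}^+, \tag{10}$$
$$y_l^++y_l^-=2y_l^\circ, \tag{11}$$
$$p_0x_0+\sum_l\big(p_l(x_l^+-x_0)+p_l'(x_0-x_l^\circ)\big)+p=0, \tag{12}$$
$$x_j^*-y_j^*=x_{jj}^+-x_0. \tag{13}$$

By Lemma 5 (b) we have $u_j^2+4(1-s)\ge1/256$ for $j\le r$. So $z/h$ extends to a function of $s\in[0,1]$ with entries in $[0,2]$ and Lipschitz constant $\lesssim2^{k/2}$. Let $z^0$ and $\bar z$ be its values at $s=0$ and $s=1$. Using $0\le h-a\le1$ and $1-s\le h-1$, we obtain
$$z-az^0\lesssim2^{k/2},\qquad z-\bar z\lesssim2^{k/2}(h-1). \tag{14}$$

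The vector $z^0$ is known and has entries in $[1/2,2]$. By Lemma 5 (b)–(d) and $(\sigma_j^*)^2=1$, there is a known affine map $V$ with coefficients $\lesssim1$ such that $\bar z=V(\sigma^*)$. The components of $V(\sigma)$ belonging to $x_j^*$ and $y_j^*$ are $(1+\sigma_j)/16$ and $(1-\sigma_j)/16$.

*The quadratic program.* Define
$$\sigma(v)=8(x^*-y^*),\qquad N(v)=\big(v-V(\sigma(v)),\ E\sigma(v)-f\big),$$
and let $N'$ be the linear part of $N$. For a large integer $R$, fixed below, the program is
$$\text{minimize}\quad q(v)=\sum_{\text{pairs}}xy+\frac R2\|Av-b_0\|^2+\frac1{2R}\|N(v)\|^2\quad\text{subject to}\quad0\le v\le Rz^0. \tag{15}$$
None of the implied constants below depends on $R$.

Assume for now that $E\sigma^*=f$, so that $N(\bar z)=0$. Link $a$ and $t$ by
$$ta^2=1-\frac a{R-a}. \tag{16}$$
This is a decreasing bijection between $a\in(0,R/2]$ and $t\in[0,\infty)$. We verify the assumptions of Lemma 2 for the resulting curve $z$.

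*The gradient.* Let $\omega_i=z_i/(Rz_i^0-z_i)$. If $R\ge2^{k/2}\nu^{O(1)}$ is large enough, (14) shows that $z$ is interior to the box and that
$$\omega_i-\frac a{R-a}\lesssim\frac{2^{k/2}}R,\qquad\omega_i^2\le2 .$$
Write increments in the relative form $\Delta v_i=z_i\chi_i$. Then $\|\chi\|^2\le\|\Delta v\|_z^2\le3\|\chi\|^2$. Since $Az=b_0$,
$$z_i\,\partial_i\Psi_t(z)=(ta^2-1+\omega_i)+\frac tRz_i\big(N'^TN(z)\big)_i\lesssim\frac{2^{k/2}}R. \tag{17}$$
For the first term we used (16). For the second we used $z_i\le2h$, (14) and $th(h-1)=ta^2\le1$.

*The Hessian.* Let $\xi$ and $\eta$ be the parts of $\chi$ belonging to the variables $x$ and $y$. Omitting the nonnegative contribution of the upper bounds, we get
$$\Delta v^T\nabla^2\Psi_t(z)\Delta v\ge(1-ta^2)\|\chi\|^2+ta^2Q, \tag{18}$$
where
$$Q=\|\xi+\eta\|^2+\frac R{a^2}\|A\Delta v\|^2+\frac1{Ra^2}\|N'\Delta v\|^2 .$$
We claim that $Q\le1$ implies $\chi\lesssim2^{k/2}$. As $\|\xi+\eta\|\le1$, it suffices to bound one of the two relative increments in each pair.

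*Case 1: $1-s\ge1/R$.* Here $\|A\Delta v\|\le a\sqrt{1-s}=h-1$. The first equation of (10) gives $h\xi_0-(h-1)\eta_0=O(h)$, and so $\xi_0=O(1)$. Put $D_l=\Delta x_l^+/h$. The other equations of (10) give
$$\Delta x_l^-/h=-D_l+O(1),\qquad D_{ij}=\tfrac12(D_{ii}+D_{jj})+O(1).$$
In each of the three pairs with index $l$ we have $x/h\in[3/4,5/4]$ and $y=(h-1)/(x/h)$. Hence
$$\frac{\Delta y}{h-1}=-\frac{\Delta x/h}{(x/h)^2}+O(1).$$
Dividing the increment of (11) by $h-1$ yields
$$-\frac{D_l}{(1+e_l)^2}+\frac{D_l}{(1-e_l)^2}=-\frac{2\Delta x_l^\circ/h}{(1-e_l^2)^2}+O(1),$$
that is, $\Delta x_l^\circ/h=-2e_lD_l+O(1)$.

Now (12) gives $\sum_l(p_l+2e_lp_l')D_l\lesssim1$. By the chain rule this means $DP(u)\,(D_{jj})_{j\le d}\lesssim1$. By Lemma 5 (a), all $D_l$ are $\lesssim2^{k/2}$, and so are $\xi_l^+,\xi_l^-,\xi_l^\circ$. Finally, (13) gives $(x_j^*+y_j^*)\xi_j^*\lesssim2^{k/2}h$, and $x_j^*+y_j^*\ge h/16$. This proves the claim in Case 1.

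*Case 2: $1-s<1/R$.* We may take $R\ge4$. Then $s\ge3/4$, $h\le4/3$ and $Ra^2\le2$, so $\|N'\Delta v\|^2\le2$. The components of $V$ belonging to $x_j^*$ and $y_j^*$ have constant sum. Hence
$$\Delta x_j^*+\Delta y_j^*=O(1),\qquad y_j^*\Delta x_j^*+x_j^*\Delta y_j^*=a^2(\xi_j^*+\eta_j^*)=O(1).$$
The determinant of this system has modulus $h|u_j|\ge1/16$. Therefore $\sigma(\Delta v)\lesssim1$, and the bound on $N'\Delta v$ gives $\Delta v\lesssim1$. Each pair has a member of size at least $1/16$, so $\chi\lesssim1$. This proves the claim in Case 2.

*Part (b).* By the claim, homogeneity and (18), there is a known $\kappa=2^{-k}\nu^{-O(1)}\le1/8$, independent of $R$, with $\nabla^2\Psi_t(z)\succeq\kappa\nabla^2\Phi(z)$. Choose $R=2^{3k}\nu^{O(1)}$ so large that (17) gives the gradient bound of Lemma 2. We obtain a central path $v(t)$ with margin $\epsilon=\kappa/3$ and
$$|v_i(t)-z_i|\le\kappa z_i/10. \tag{19}$$
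For $t\ge3$ we have $a^2\le1/3$, and so $s\ge3/4$. At $z$ we then have $\sigma_j^*\sigma_j(z)\ge1/2$ and $x_j^*+y_j^*\le2$. By (19), $|\sigma_j(v(t))-\sigma_j(z)|\le1/5$, which proves (b).

*Part (c).* As $t\to\infty$, the point $z$ tends to $\bar z$, and $q(\bar z)=0$. The set $Z=\{i\mid\bar z_i=0\}$ contains exactly one member of each pair. On the subspace $v_Z=0$ the products in (15) vanish, so $q$ is convex there.

It is even strictly convex there. Indeed, $N'\Delta v=0$ gives $\Delta x_j^*+\Delta y_j^*=0$. If also $\Delta v_Z=0$, then both terms vanish, so $\sigma(\Delta v)=0$ and $\Delta v=0$.

By (19), every accumulation point of $v(t)$ lies in this subspace and has its other coordinates strictly between their bounds. Dividing $\nabla\Psi_t(v(t))=0$ by $t$ shows that it is stationary for $q$ on the subspace. Hence it equals $\bar z$.

For $i\in Z$, the multiplier $\partial_iq(\bar z)$ is the other member of the pair, which is positive. The second order condition is the strict convexity just shown. Linear independence is automatic for a box.

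*Part (a).* Here we do not assume $E\sigma^*=f$. If $q(v)\le\delta$, then $\min\{x_j^*,y_j^*\}\le\sqrt\delta$ and $\|N(v)\|\le\sqrt{2R\delta}$. Thus $x_j^*+y_j^*=1/8+O(\sqrt{R\delta})$ and $|\sigma_j(v)|=1+O(\sqrt{R\delta})$. For a sufficiently small $\delta=R^{-1}\nu^{-O(1)}$, no $\sigma_j(v)$ is zero, and the integer vector $E\operatorname{sign}\sigma(v)-f\lesssim\sqrt{R\delta}$ vanishes. ■

### 5.3 Lower bounds

We use two hypotheses of Impagliazzo and Paturi [12]. The *exponential time hypothesis* (ETH) says that, for some $\varrho>0$, 3-SAT with $k$ variables cannot be decided in time $O(2^{\varrho k})$. The *strong* hypothesis (SETH) says that for every $\varrho<1$ there is a clause width for which satisfiability cannot be decided in time $O(2^{\varrho k})$.

We also use two facts about reversible computation.

- From Boolean circuits for a permutation and its inverse one can construct, in polynomial time, a Toffoli circuit for the permutation whose auxiliary bits return to their fixed initial values. See [4, Lemma 2 and the paragraph after it], where the result is attributed to Jacopini, Mentrasti and Sontacchi.
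- For every $\gamma>1$, a Turing machine with time $\mathsf T$ and space $\mathsf S$ can be simulated by a reversible one with time $O(\mathsf T^\gamma)$ and space $O(\mathsf S\log\mathsf T)$ (Bennett [2]).

**Theorem 3** *Let $0<\beta<1$. Consider box constrained quadratic programs that satisfy **A1** and **A2** on $[0,\infty)$ and whose central path converges to a nondegenerate global minimizer.*

*(a) If an algorithm solves (O) on this class in time $\epsilon^{-\beta}\operatorname{poly}(L)$, then SETH is false.*

*(b) If an algorithm solves (P) on this class in time $\epsilon^{-\beta}\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$, then ETH is false.*

On this class, task (O) is ordinary approximate global minimization, and any $\delta$-optimal point is an acceptable answer. Part (b) is proved by applying the assumed speedup to itself, in the spirit of the amplification argument of Paturi and Pudlák [16].

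Proof: (a) Take a formula of fixed clause width with $k$ variables. For a clause with $\ell$ literals, introduce $\ell-1$ slack bits and the $0/1$ equation
$$\text{(sum of the literals)}-\text{(sum of the slack bits)}=1 .$$
An assignment $i$ satisfies the formula exactly when it extends to a solution of these equations. In that case let $o(i)$ be a canonical extension.

Consider triples $(i,n,o)$ with $i$ modulo $2^k$, $n$ modulo $2^{k+1}$, and a bit string $o$. Perform three operations in turn:

1. If $i$ is satisfying and $n=0$, replace $o$ by $o\oplus o(i)$.
2. If $i$ is satisfying, increase $n$ by one.
3. Increase $i$ by one.

Each operation is a permutation with an easily computed inverse. Let $\Gamma$ be a Toffoli circuit for their composition, and let $\sigma^0$ encode $(0,0,0)$. Let $E\sigma=f$ be the clause equations for $o$, rewritten in $\pm1$ variables. If the formula is satisfiable, then after $2^k$ rounds $o=o(i)$ for the first satisfying $i$. Hence $E\sigma^*=f$.

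Here $\nu=\operatorname{poly}(k)$. Run the assumed algorithm on the program of Theorem 2, stop it at its time bound, and test the assignment contained in $\operatorname{sign}\sigma(v)$. If the formula is satisfiable, the program belongs to the class and $q_\infty=0$, so the test succeeds by Theorem 2 (a). Otherwise the test cannot succeed. This decides satisfiability in time $2^{\beta k}\operatorname{poly}(k)$ for every clause width.

(b) Fix $\beta<\beta'<\beta''<1$. Suppose that 3-SAT with $n$ variables can be decided in time $O(2^{\varrho n})$ and polynomial space, as is true for $\varrho=2$. By Bennett's theorem, a reversible machine decides it in polynomial space and fewer than $2^k$ steps, where $k=\varrho n\beta'/\beta+O(1)$.

Consider triples consisting of a configuration within the space bound, a direction, and a counter modulo $2^{k+1}$. Move the machine one step in the given direction, or reverse the direction if no such move exists. Then increase the counter if the configuration is an accepting halting configuration. This is a permutation, and both it and its inverse have circuits of polynomial size.

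Start from the initial configuration, in the forward direction, with counter $0$. After $2^k$ rounds the counter is nonzero exactly when the machine accepts. Apply Theorem 2 with the empty system of equations. By its part (b), a solution of (P) with $T=3$ and accuracy $1/100$ reveals $\sigma^*$.

Thus 3-SAT is decided in time $2^{\beta k}\operatorname{poly}(n)=O(2^{\beta''\varrho n})$, again in polynomial space. Repeating the argument a fixed number of times makes $\varrho$ as small as we like. ■

## 6 Discussion

Inequality (1), introduced in [8] as a local property, suffices for a global complexity bound when it holds along the whole path and the feasible set is bounded. Under the hypotheses of Theorem 3, its price is the first power of $1/\epsilon$, up to polynomial factors in the input length. For task (O), no change of barrier or of algorithm can lower this power.

Informally, the two bounds meet because both are governed by the length scale $\sqrt\epsilon$. Below this scale the barrier is essentially cubic. The region where a cubic has a positive definite Hessian is convex, so there is only one minimizer to find. At scale $\sqrt\epsilon$ the quartic terms allow a second minimizer, and a bit can be stored. The unknowns $\zeta_j$ in Lemma 5 are scaled to this size.

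Some limitations should be noted. The algorithm needs a lower bound on the margin, and its steps are convex programs, which cost more than Newton steps. We have not shown that the factor $\sqrt m$ in (5) is optimal. The lower bounds concern paths that start at the analytic center. They do not apply to the search for an arbitrary stationary point, or to methods started in an arbitrarily small neighborhood of a solution.

## References

[1] Ahmadi, A.A., Zhang, J. (2022): Complexity aspects of local minima and related notions. Adv. Math. **397**, 108119

[2] Bennett, C.H. (1989): Time/space trade-offs for reversible computation. SIAM J. Comput. **18**, 766–776

[3] Diehl, M., Jarre, F., Vogelbusch, C.H. (2006): Loss of superlinear convergence for an SQP-type method with conic constraints. SIAM J. Optim. **16**, 1201–1210

[4] Eppstein, D. (2023): The complexity of iterated reversible computation. TheoretiCS **2**; arXiv:2112.11607 (numbering as in the preprint)

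[5] Fares, B., Noll, D., Apkarian, P. (2002): Robust control via sequential semidefinite programming. SIAM J. Control Optim. **40**, 1791–1820

[6] Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R. (2024): The complexity of computing KKT solutions of quadratic programs. Proc. 56th ACM Symposium on Theory of Computing

[7] Freund, R.W., Jarre, F., Vogelbusch, C. (2007): Nonlinear semidefinite programming: sensitivity, convergence, and an application in passive reduced-order modeling. Math. Program. **109**, 581–611

[8] Garcés, R., Gomez Bofill, W., Jarre, F. (2008): Two theoretical results for sequential semidefinite programming. Preprint, Optimization Online

[9] Goldberg, P.W., Papadimitriou, C.H., Savani, R. (2013): The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. **1**(2); arXiv:1006.5352

[10] Goldfarb, D., Lai, L., Lin, T., Zhang, J. (2025): Non-convex self-concordant functions: practical algorithms and complexity analysis. arXiv:2511.15019

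[11] Grötschel, M., Lovász, L., Schrijver, A. (1988): *Geometric Algorithms and Combinatorial Optimization*. Springer

[12] Impagliazzo, R., Paturi, R. (2001): On the complexity of $k$-SAT. J. Comput. System Sci. **62**, 367–375

[13] Kojima, M., Megiddo, N., Noma, T., Yoshise, A. (1991): *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer

[14] Nesterov, Y., Nemirovskii, A. (1994): *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM

[15] Nesterov, Y., Nemirovski, A. (2008): Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. **8**, 533–560

[16] Paturi, R., Pudlák, P. (2010): On the complexity of circuit satisfiability. Proc. 42nd ACM Symposium on Theory of Computing

[17] Silina, O., Zhang, J. (2022): An unregularized third order Newton method. arXiv:2209.10051

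[18] Ye, Y. (1998): On the complexity of approximating a KKT point of quadratic programming. Math. Program. **80**, 195–211

[19] Interior point methods for local cubic minimization (2026). arXiv:2612.10586
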